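# A Sharp Threshold for Learning Generalized Nash Equilibria with Bandit Feedback and Vanishing Slater Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the Lagrange multipliers of a strongly monotone online game may be before its variational generalized Nash equilibria can no longer be learned from one-point bandit feedback. The costs and the convex coupled constraints are time-varying, fixed in advance, and subject to standard uniform bounds. Let $\Lambda$ bound the multipliers and let $\Phi$ bound the path variation of the equilibria over $T$ rounds. For three-player games of total dimension eight with two constraints, and for $\Lambda$ above an absolute constant, every algorithm has worst-case regret $\Omega(\min\{T,\Lambda\Phi+\log^3\Lambda\})$, even if it is centralized. Conversely, for any fixed dimension, connected network and feedback delay, a distributed algorithm achieves sublinear regret and constraint violation whenever $\Lambda\Phi+\log^3\Lambda=o(T)$. This algorithm needs to know $T,\Lambda,\Phi$ and is not computationally efficient. In particular, Slater's condition in every round and finite total path variation do not make a game learnable, whereas an equilibrium that does not move can be learned with multipliers as large as $\exp(o(T^{1/3}))$.

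## I. Introduction

When selfish players share limited resources, the natural solution concept is the generalized Nash equilibrium (GNE). In an online game, the costs and shared constraints change in every round, and the players try to follow the resulting sequence of GNEs.

With gradient feedback, distributed primal-dual algorithms for this task were proposed in [2], [3]. Meng, Li and Chen [1] considered one-point bandit feedback, in which each player sees only the values of its own functions at the action played. They assume strong monotonicity and Slater's condition in each round. They state bounds of order $T^{13/14}(1+\sqrt\Phi)$ on regret and violation, and sublinear bounds whenever $\Phi=O(T^a)$ with $a<1$. Bandit learning has also been studied for time-varying games without coupled constraints [5], for static regret and convergent games [4], and for static games with affine constraints [6].

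In [1], [4], [6], the bound $\Lambda$ on the multipliers is treated as a constant. However, Slater's condition in each round gives no uniform bound, because the margin of strict feasibility may vanish. For a single decision maker, sublinear regret and violation are possible without Slater's condition [7], [8]. For games, if each round were fully revealed afterwards, replaying the previous GNE would give regret $O(1+\Phi)$ for any $\Lambda$. One might therefore expect $\Lambda$ to be an artifact of primal-dual analysis. The impossibility result of [9] does not decide this, since its comparator is feasible only on average.

In this paper, it is shown that $\Lambda$ is an intrinsic obstacle under bandit feedback. The contributions are the following.

1. A lower bound $\Omega(\min\{T,\Lambda\Phi\})$ is proved for a class of three-player games. It rests on random games whose equilibria are far apart but whose feedback has exactly the same law at every action profile.
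2. A lower bound $\Omega(\min\{T,\log^3\Lambda\})$ is proved for the same class, with known costs and a time-invariant feasible set.
3. An inefficient distributed algorithm, given $T,\Lambda,\Phi$, is shown to be no-regret whenever $\Lambda\Phi+\log^3\Lambda=o(T)$, for fixed dimension, network and delay. This condition is therefore necessary and sufficient for that class.

To our knowledge, neither lower bound nor a guarantee polylogarithmic in $\Lambda$ was known for this problem. The closest algorithmic work is that of Lee and Valiant [10], who minimize a fixed or stochastic star-convex function by smoothing its logarithm. That idea is used here. The exploration scheme is inspired by the kernel method of [11] and uses a normalization from robust statistics [12]. The use of several resolutions follows the idea of chaining, as in [15].

Section II formulates the problem. Section III presents the lower bounds, Section IV the algorithm, and Section V concludes.

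*Notations.* $\mathbb B^n$ is the Euclidean unit ball, $[\cdot]_+$ is the entrywise positive part, and $col$ stacks vectors. The positive constants $c,C$ may change from line to line. They depend only on the parameters $n,N,r,R,L,\mu$ introduced below. Symbols defined in an appendix are local to it.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

The model is that of [1]. In round $t$, player $i\in\{1,\dots,N\}$ chooses $x_{i,t}\in X_i\subset\mathbb R^{n_i}$. Put $X=\prod_iX_i$ and $n=\sum_in_i$. The player has a cost $f_{i,t}:X\to\mathbb R$ and a constraint function $g_{i,t}:X_i\to\mathbb R^m$. The feasible set and the pseudo-gradient are
$$\mathcal X_t=\Big\{x\in X: g_t(x):=\sum_ig_{i,t}(x_i)\le0\Big\},\qquad F_t=col(\nabla_1f_{1,t},\dots,\nabla_Nf_{N,t}).$$
The sequence of games is fixed before play. Player $i$ learns the values $f_{i,t}(x_t)$ and $g_{i,t}(x_{i,t})$ at the end of round $t+\tau$, where $\tau\ge0$ is a known delay.

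**Assumption 1.**
1. $X_i$ is compact and convex, and $r\mathbb B^{n_i}\subseteq X_i\subseteq R\mathbb B^{n_i}$.
2. On $X$, the cost $f_{i,t}$ is measurable, and it and the entries of $g_{i,t}$ are convex and differentiable in $x_i$. The quantities $|f_{i,t}|$, $\|g_{i,t}\|$, $\|\nabla_if_{i,t}\|$ and $\|\nabla g_{i,t}\|$ are at most $L$.
3. In each round, the *Slater margin* $\max_{x\in X}\min_{l\le m}(-g_t(x))_l$ is positive.

**Assumption 2.** On $X$, each $\nabla_if_{i,t}$ is $L$-Lipschitz and $F_t$ is $\mu$-strongly monotone.

**Assumption 3.** The players form a connected undirected graph of diameter $D$. Neighbors exchange real-valued messages once per round.

The variational GNE is the unique $x_t^*\in\mathcal X_t$ with $\langle F_t(x_t^*),x-x_t^*\rangle\ge0$ for all $x\in\mathcal X_t$. Performance is measured by
$$Reg_i(T)=\sum_{t=1}^T\big(f_{i,t}(x_{i,t},x^*_{-i,t})-f_{i,t}(x_t^*)\big),\qquad R_g(T)=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|.$$
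Both quantities are at most $C\sum_t\|x_t-x_t^*\|$.

### B. Lagrange Multipliers

By Slater's condition, there is a multiplier $\lambda_t^*\ge0$ with $\langle\lambda_t^*,g_t(x_t^*)\rangle=0$ and
$$\langle F_t(x_t^*)+\nabla g_t(x_t^*)^\top\lambda_t^*,\,x-x_t^*\rangle\ge0\quad\text{for all }x\in X.\tag{1}$$

For $\Lambda\ge3$ and $\Phi\ge0$, let $\mathcal C(T,\Lambda,\Phi)$ be the class of sequences that satisfy Assumptions 1 and 2, admit multipliers with $\|\lambda_t^*\|\le\Lambda$, and have $\sum_{t<T}\|x_{t+1}^*-x_t^*\|\le\Phi$. Define
$$\mathcal R(T,\Lambda,\Phi)=\inf_{\text{algorithms}}\ \sup_{\mathcal C(T,\Lambda,\Phi)}\max\Big\{\max_i\mathbf E[Reg_i(T)],\ \mathbf E[R_g(T)]\Big\},\qquad\Gamma=\frac{\Lambda\Phi+\log^3\Lambda}{T}.$$
Also put
$$h_t(x)=\Lambda\|[g_t(x)]_+\|,\qquad\chi_t=\frac{h_t}{1+h_t},\qquad A=1+2NLR.$$

**Lemma 1.** If round $t$ has Slater margin $\varsigma$, then $\|\lambda_t^*\|\le2NLR/\varsigma$. If $\|\lambda_t^*\|\le\Lambda$, then
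$$\langle F_t(x_t^*),x-x_t^*\rangle\ge-A\chi_t(x)\quad\text{for all }x\in X.\tag{2}$$

*Proof:* The left side of (2) has absolute value at most $A-1$. By (1) and convexity, it is at least $-\langle\lambda_t^*,g_t(x)\rangle$. Evaluating at a Slater point gives the first claim, as in [14]. The second follows from $\min\{h,A-1\}\le Ah/(1+h)$ for $h\ge0$. ∎

### C. Gradient Approximation

**Lemma 2** ([13]). Let $z\in X$ and $\delta\in(0,1]$, and let $v_i$ be independent and uniform on the unit spheres of $\mathbb R^{n_i}$. Put
$$x=(1-\delta)z+\delta r\,col(v_1,\dots,v_N),\qquad\hat F_t=col\Big(\frac{n_i}{\delta r}f_{i,t}(x)v_i\Big)_{i\le N}.$$
Then $x\in X$, $\|\hat F_t\|\le C/\delta$ and $\|\mathbf E\hat F_t-F_t(z)\|\le C\delta$.

Indeed, given the other players' draws, the mean of the $i$th block is an average of $\nabla_if_{i,t}$ over points of $X$ within $C\delta$ of $z$.

## III. Lower Bounds under Bandit Feedback

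This section uses one *reference setting*:
$$N=3,\quad m=2,\quad X_1=[-1,1]^6,\quad X_2=X_3=[-1,1],\quad\mu=1/4,$$
with $L$ a large absolute constant. Algorithms may be randomized and may pool all feedback without delay.

Write $x_1=(s,y)$ with $s\in\mathbb R$ and $y\in\mathbb R^5$. Player 3 does not enter the constraints and always has cost $\frac12(x_3-s)^2$. Hence $x_{3,t}^*=s_t^*$, and for every $\theta$ and $T'\le T$,
$$Reg_3(T)=\frac12\sum_{t\le T}(x_{3,t}-s_t^*)^2\ge\sum_{t\le T'}\Big(\frac14(x_{3,t}-\theta)^2-\frac12(s_t^*-\theta)^2\Big).\tag{3}$$

### A. Moving Equilibria

**Lemma 3.** There is an absolute constant $\eta_0>0$ such that, for all $\eta\in[0,\eta_0]$ and $\varsigma\in(0,1/3]$, the reference setting contains a random game $\mathsf G(\eta,\varsigma)$ with the following properties.
1. Every realization satisfies Assumptions 1 and 2 and has Slater margin at least $\varsigma/5$.
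2. Its variational GNE is within $15\varsigma$ of the point $(s,y,x_2,x_3)=(\eta^2,0,-\eta^2,\eta^2)$.
3. For every $x\in X$, the joint law of $(f_i(x),g_i(x_i))_{i\le3}$ does not depend on $\eta$.

*Proof:* See Appendix A. ∎

The construction works as follows. With probability $\eta$, a constraint enforces $s\ge\eta^2$ and the cost pushes against it. These rounds cancel the shift that the other rounds would cause in the mean cost. Their constraint values are concealed by slightly bending the constraints of the other rounds. The price of the concealment is a random displacement of $y^*$ of order $\varsigma$.

**Theorem 1.** In the reference setting, there is an absolute constant $\Lambda_0$ such that the following holds. For all $T\ge1$, $\Lambda\ge\Lambda_0$, $\Phi\ge0$ and every algorithm, some sequence in $\mathcal C(T,\Lambda,\Phi)$ gives
$$\mathbf E[Reg_3(T)]\ge c\min\{T,\Lambda\Phi\}.$$

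*Proof:* Choose $\eta\in\{0,\eta_0\}$ uniformly. Given $\eta$, draw the games of rounds $t\le T'$ independently from $\mathsf G(\eta,\varsigma_t)$. By property 3 and induction on $t$, the law of the actions and observations in these rounds does not depend on $\eta$.

Apply (3) with $\theta=\eta^2$ and use $x^2+(x-\eta_0^2)^2\ge\eta_0^4/2$. If all $\varsigma_t$ are at most a small absolute constant $\varsigma_0$, then
$$\mathbf E[Reg_3(T)]\ge\sum_{t\le T'}\Big(\frac{\eta_0^4}{16}-113\varsigma_t^2\Big)\ge cT'.\tag{4}$$

Now take $\varsigma_t=\varsigma=10NLR/\Lambda$ and $T'=\min\{T,1+\lfloor\Phi/(30\varsigma)\rfloor\}$, and repeat game $T'$ in all later rounds. By Lemmas 1 and 3, every realization belongs to $\mathcal C(T,\Lambda,\Phi)$. At least one attains the average in (4). ∎

**Corollary 1.** For every $b>0$ and every algorithm, the reference setting contains an infinite sequence satisfying Assumptions 1 and 2 such that $x_t^*$ converges and
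$$\|\lambda_t^*\|=O(t^b),\qquad\|x_{t+1}^*-x_t^*\|=O(t^{-b}),\qquad\limsup_{T\to\infty}\frac{\mathbf E[Reg_3(T)]}T\ge c.$$
For $b>1$, its total path variation is finite.

*Proof:* Use (4) with $\varsigma_t=\varsigma_0t^{-b}$ and $T'=T$. Since $Reg_3(T)/T$ is bounded, the reverse Fatou lemma, applied to the random sequence of games, gives a realization with the stated limit superior. ∎

**Remark 1.** Corollary 1 shows that a hypothesis controlling the multipliers must be added to the listed assumptions of [1, Corollary 1], whatever algorithm is used. It also shows that the dependence on $\Lambda$ in [1, Lemma 4] cannot hold. There $\Lambda$ enters only through a term of order $\sqrt{T\cdot\Lambda T^{a_2}}$, where $a_2>0$ may be small. That bound would be sublinear on the sequence with $b=1/2$. The difficulty lies in Appendix B of [1], where (1) is applied with the multiplier scaled by the dual stepsize. These comments refer to the April 2022 arXiv version.

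### B. Constant Equilibria

The next bound comes from a one-dimensional search problem. Let $j$ be uniform on $[0,1]$. Independently, let $Z_1,Z_2,\dots$ be i.i.d. with density $\frac2H\sin^2(\pi z/H)$ on $[0,H]$. A searcher adaptively picks $a_t\in\mathbb R$ and observes
$$2\log\max\{|a_t-j|,e^{-H}\}-Z_t.\tag{5}$$
Round $t$ is a *hit* if $|a_t-j|\le e^{-H}$. The searcher has to pass through order $H$ scales, and each costs order $H^2$ observations.

**Lemma 4.** There is an absolute constant $c_1>0$ such that, for all sufficiently large $H$, every searcher has probability at most $1/2$ of a hit in the first $c_1H^3$ rounds.

*Proof:* See Appendix B. ∎

**Theorem 2.** In the reference setting, after increasing $\Lambda_0$ if necessary, the following holds. For all $T\ge1$, $\Lambda\ge\Lambda_0$ and every algorithm, some sequence in $\mathcal C(T,\Lambda,0)$ gives
$$\mathbf E[Reg_3(T)]\ge c\min\{T,\log^3\Lambda\}.$$
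The costs can be taken fixed and known, the constraints quadratic, and the feasible set time-invariant.

*Proof:* Put $H=\frac16\log\Lambda$. Draw $j,Z_t$ as above and, independently, a uniform $\theta\in\{0,1/2\}$. Players 1 and 2 have costs $\frac12\|x_1\|^2$ and $\frac12x_2^2$. Player 1 holds both constraints. The first is
$$e^{-Z_t}\big((y_1-j)^2+e^{-4H}(\theta-s)\big)\le0,$$
and the second is the constant $-1\le0$.

At $s=1$, $y_1=j$ the margin is at least $e^{-5H}/2$. So Lemma 1 gives $\|\lambda_t^*\|\le\Lambda$ for large $\Lambda$. The GNE does not depend on $t$, and $x_1^*$ is the feasible point of least norm. Feasibility gives $s^*\ge\theta$ and $|y_1^*-j|\le e^{-2H}$. Comparison with the feasible point $(\theta,j,0,\dots,0)$ then gives
$$(s^*-\theta)^2\le(s^*)^2-\theta^2\le2e^{-2H}.$$

Let $a_t$ be the coordinate $y_1$ played in round $t$, and put $T'=\min\{T,\lfloor c_1H^3\rfloor\}$. In a round without a hit, the first constraint value is positive, and its logarithm is (5) shifted by $O(e^{-2H})$. The other feedback carries no information. Hence the play can be coupled with a run on the observations (5) so that the two agree up to the first hit or round $T'$, except with probability $O(T'e^{-2H})$.

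The latter run is independent of $\theta$. By Lemma 4, it has no hit by round $T'$ with probability at least $1/2$. Averaging (3) over $\theta$ yields
$$\mathbf E[Reg_3(T)]\ge T'\Big(\frac1{128}-O(H^3e^{-2H})\Big).$$
Some realization attains this average. ∎

## IV. Distributed Bandit Learning up to the Threshold

This section shows that Theorems 1 and 2 are the only obstacles to sublinear regret. The algorithm is first described for $\Gamma\le1/100$, with all feedback public at the end of its round. These restrictions are removed in the proof of Theorem 3.

The algorithm keeps a distribution over candidate GNE paths and gives each candidate a score. Constraint values enter through $\psi_t=\log(1+h_t)$, whose range is only $O(\log\Lambda)$. This function need not be convex. However, $h_t$ is convex and vanishes at $x_t^*$, so almost everywhere
$$\langle\nabla\psi_t(x),x-x_t^*\rangle\ge\chi_t(x).\tag{6}$$
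The next lemma allows (6) to be tested for all candidates from a single value. The second moment of the test does not depend on how concentrated the candidates are.

**Lemma 5.** Let $\pi$ be a probability measure on $X$ with a bounded density, and let $\epsilon\in(0,1/2]$. There are a random point $\xi\in X$ with a density and jointly distributed random functions $\kappa:X\to[0,\infty)$ and $Q:X\to\mathbb R$ with the following properties.
1. Almost surely, $\int\kappa\,d\pi=1$, $\int u\,\kappa(u)\,\pi(du)=\xi$ and $\int Q\,d\pi=0$.
2. For every $u\in X$ and every Lipschitz $\psi$ on $X$,
$$\mathbf E[\psi(\xi)Q(u)]=\mathbf E[\kappa(u)\langle\nabla\psi(\xi),\xi-u\rangle].$$
3. $\mathbf E\kappa(u)\le1+2\epsilon$ for all $u$, and $\mathbf E\sup_u(\kappa(u)^2+Q(u)^2)\le C/\epsilon$.

*Proof:* See Appendix C. ∎

Set
$$\epsilon=\big(\Gamma\log(1/\Gamma)\big)^{1/4},\qquad K=\big\lceil\log_2(1+\log(1+NL\Lambda))\big\rceil.$$
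Then $\epsilon\le1/2$ and $\Gamma\log(1/\epsilon)\le\epsilon^4$. For $k=0,\dots,K$, define
$$\psi_{k,t}=\min\{[\psi_t-2^k+1]_+,2^k\},\qquad\chi_{k,t}=\chi_t\,\mathbf 1\{2^k-1<\psi_t\le2^{k+1}-1\},$$
$$\rho_k=16^k\epsilon/\Lambda,\qquad\gamma_k=\epsilon^24^{-k}(2^{k-K}+2^{-k/2}).$$
Note that $\sum_k\chi_{k,t}=\chi_t$. High levels have a large range but a small Lipschitz constant, so they need only a coarse description of the path. This is what keeps factors of $\log\Lambda$ away from the term $\Lambda\Phi$.

The *level-$k$ rounding* $p^k$ of a path $(u_t)_{t\le T}$ in $X$ is defined as follows. If $t>1$ and $\|u_t-p_{t-1}^k\|_\infty\le\rho_k$, put $p_t^k=p_{t-1}^k$. Otherwise, let $p_t^k$ be a point of $\rho_k\mathbb Z^n$ nearest to $u_t$.

Let $\mathcal P$ be the finite set of tuples $p=(p^0,\dots,p^K)$ arising from paths of length at most $\Phi$. Let $\mathcal P^k$ be the set of their $k$th components. For a distribution $P$ on $\mathcal P$, write $P^k$ for its $k$th marginal and $\mathrm{Ent}(P^k)$ for the Shannon entropy.

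---

**Algorithm 1: Multi-Resolution Learning with One-Point Bandit Feedback**

At each round $t$:

1. Choose $P_t$ maximizing $\sum_k\big(\sum_{t'<t}\langle P^k,\bar S_{k,t'}\rangle+\mathrm{Ent}(P^k)/\gamma_k\big)$.
2. Consider $p\sim P_t$ and, given $p$, a point $u$ uniform on $\{u\in X:\|u-p_t^0\|_\infty\le2\rho_0\}$. Let $\pi_t$ be the law of $u$ and $z_t$ its mean.
3. Toss a fair coin.
   - On heads, draw $(\xi,\kappa,Q)$ from Lemma 5 for $\pi_t$ and play $x_t=\xi$. For all $k$, set
   $$S_{k,t}(u)=2A\big(\psi_{k,t}(x_t)Q(u)-\chi_{k,t}(x_t)\kappa(u)\big).$$
   - On tails, play the point of Lemma 2 with $z=z_t$ and $\delta=\sqrt\epsilon$. Set $S_{k,t}=0$ for $k\ge1$, and
   $$S_{0,t}(u)=2\langle\hat F_t,z_t-u\rangle-\mu\|z_t-u\|^2.$$
4. For $q\in\mathcal P^k$, set $\bar S_{k,t}(q)=\int S_{k,t}(u)\,\pi_t(du\mid p^k=q)$.

---

The sets in Step 2 have positive volume because $X$ is a convex body. Each $P_t^k$ has full support because entropy has infinite slope at the boundary of the simplex. Thus Step 4 is well defined. Maximizers, and the fixed points in Appendix C, are selected measurably.

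Let $p^*\in\mathcal P$ be the rounding of the GNE path, and put
$$W_t=\sum_k\big(\bar S_{k,t}(p^{*k})-\langle P_t^k,\bar S_{k,t}\rangle\big).$$

**Lemma 6.** On $\mathcal C(T,\Lambda,\Phi)$, Algorithm 1 satisfies $\sum_t\mathbf E[W_t]\le CT\epsilon$.

*Proof:* See Appendix D. ∎

**Lemma 7.** On $\mathcal C(T,\Lambda,\Phi)$, Algorithm 1 satisfies $\mathbf E[W_t]\ge\frac\mu8\mathbf E\|x_t-x_t^*\|^2-C\epsilon$ for every $t$.

*Proof:* See Appendix E. ∎

**Theorem 3.** Let Assumption 3 hold, put $d=\tau+D+1$, and suppose $d\Gamma\le1$. There is a distributed algorithm that, given $T,\Lambda,\Phi,d$, the strategy sets and the constants in Assumptions 1 and 2, satisfies
$$\sum_{t=1}^T\mathbf E\|x_t-x_t^*\|\le CT\Big(d\Gamma\log\frac e{d\Gamma}\Big)^{1/8}$$
on all of $\mathcal C(T,\Lambda,\Phi)$. The same bound holds for $\mathbf E[Reg_i(T)]$ and $\mathbf E[R_g(T)]$.

*Proof:* First suppose that feedback is public and immediate. If $\Gamma>1/100$, arbitrary play satisfies the bound with $d=1$. Otherwise, Lemmas 6 and 7 give $\sum_t\mathbf E\|x_t-x_t^*\|^2\le CT\epsilon$, and the Cauchy–Schwarz inequality gives that bound.

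In general, player 1 broadcasts a random seed during the first $D$ rounds, in which arbitrary actions are played. This costs at most $CD\le CTd\Gamma$. All observed values are forwarded through the graph, so the feedback of round $t$ is public before round $t+d$.

Each player simulates $d$ independent copies of the preceding algorithm, one per residue class of $t$ modulo $d$, as in [16]. A subsequence of the GNE path has length at most $\Phi$. After padding with repeated games, each copy has horizon $\lceil T/d\rceil\le2T/d$, so its value of $\Gamma$ is at most $d\Gamma$. Since $x\log(e/x)$ increases on $(0,1]$, summing over the copies proves the claim. ∎

**Corollary 2.** Fix the reference setting, a connected graph and a delay. For any sequences $\Lambda_T\ge\Lambda_0$ and $\Phi_T\ge0$,
$$\mathcal R(T,\Lambda_T,\Phi_T)=o(T)\quad\Longleftrightarrow\quad\Lambda_T\Phi_T+\log^3\Lambda_T=o(T).$$
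The implication from right to left holds in every fixed setting satisfying Assumptions 1–3.

*Proof:* Theorems 1 and 2 give $\mathcal R\ge cT\min\{1,\Gamma\}$. Theorem 3 gives the converse. ∎

**Remark 2.** For $\Lambda=T^b$ and $\Phi=T^a$ with $b>0$, the condition reads $a+b<1$. For $\Phi=0$, it reads $\log\Lambda=o(T^{1/3})$. For fixed $\Lambda$ and $d$, Theorem 3 gives $T^{7/8}(1+\Phi)^{1/8}$ up to a logarithm, which is below the order stated in [1]. The algorithm of [1] is, however, far cheaper and does not need to know $T$.

## V. Conclusion

This paper identified $\Lambda\Phi+\log^3\Lambda=o(T)$ as the condition for no-regret GNE learning with one-point feedback. The condition is sufficient for any fixed dimension, network and delay, and necessary already for three players in dimension eight. Below the threshold, the average regret lies between the orders $\Gamma$ and $(\Gamma\log(e/\Gamma))^{1/8}$, and this gap is not closed here. The threshold for growing delays or for affine constraints also remains open, as does the existence of an efficient algorithm that reaches it.

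## Appendix

### A. Proof of Lemma 3

Put $\theta=\eta^2$. All $O(\eta)$ bounds below have absolute constants, and $\eta_0$ is taken sufficiently small. Draw independently:

- a type $\iota\in\{0,1\}$ with $\Pr(\iota=1)=\eta$;
- uniform variables $\omega\in[0,2\pi)$, $\sigma\in\{-1,1\}$ and $V\in[0,1]$;
- a vector $j$ with a fixed smooth density $q$ supported in $\frac1{100}\mathbb B^5$.

*Step 1: Costs.* Let $\beta_0=-4\eta^2$ and $\beta_1=4\eta(1-\eta)$. Define $\phi(s)\in[0,2\pi)$ by
$$\phi+\beta_\iota(s-\theta)\sin\phi=\omega.$$
Put $\alpha(x)=\phi(s)+\theta(x_2+\theta)$ and
$$f_1=\tfrac12(s-1)^2+\tfrac12\|y\|^2+\cos\alpha,\qquad f_2=\tfrac12(x_2-1)^2+\sin2\alpha,\qquad f_3=\tfrac12(x_3-s)^2.$$
Without the trigonometric terms, the pseudo-gradient is $\frac12$-strongly monotone. The first two derivatives of $\alpha$ are $O(\eta)$. Hence the costs satisfy Assumptions 1 and 2 with $\mu=1/4$.

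Given $\iota$, the variable $\phi(s)$ has density $(1+\beta_\iota(s-\theta)\cos\phi)/(2\pi)$. Since $(1-\eta)\beta_0+\eta\beta_1=0$, its unconditional law is uniform, and
$$\nu(s):=\Pr(\iota=1\mid\phi(s))=\eta\big(1+\beta_1(s-\theta)\cos\phi(s)\big).$$
The function $\nu$ is $O(\eta)$ in $C^2$ norm.

*Step 2: A random convex function.* On the cylinder $|s|\le1$, $w\in6\mathbb B^5$, define
$$G(s,w)=s^2+\|w\|^2+\Delta_\iota(s,w),$$
where $\Delta_1$ and $\Delta_0$ are given next.

For type 1, let $\Delta_1=\|j\|^2-2\langle j,w\rangle+\theta-(1+\theta)s$. Then $|\Delta_1|<2$ and
$$G=\|w-j\|^2+(s-\theta)(s-1).\tag{7}$$
Writing $b=a+\|w\|^2-\theta+(1+\theta)s$, the distribution function of $\Delta_1(s,w)$ is
$$\Pi(s,w,a):=\Pr(\Delta_1(s,w)\le a)=[b]_+^{5/2}\int_{\mathbb B^5}q\big(w+[b]_+^{1/2}v\big)\,dv.$$
All its derivatives of order at most two tend to zero as $b\downarrow0$. So $\Pi$ is $C^2$, with norm bounded uniformly in $\eta$.

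For type 0, fix a smooth distribution function $\Pi_0$ of a law on $[-40,-30]$. Fix also a smooth $\zeta:\mathbb R\to[0,2]$ with $\zeta(a)+\zeta(-a)=2$ and $\zeta(a)=0$ for $a\le-1/2$. Put
$$\Xi_\sigma=\zeta(\sigma w_1)\Pi+(1-\zeta(\sigma w_1))\Pi_0,\qquad I_\sigma=6\sigma w_1+[-92,8].$$
Then $\frac12(\Xi_1+\Xi_{-1})=\Pi$. The interval $I_\sigma$ always contains $[-40,-30]$, and it contains $[-2,2]$ whenever $\zeta(\sigma w_1)\ne0$. Therefore $\Xi_\sigma$ equals $0$ at and below the left end of $I_\sigma$, and $1$ at and above its right end.

Let $\Delta_0(s,w)$ be the solution $a$ of
$$\frac{a-6\sigma w_1+92}{100}-\nu(s)\,\Xi_\sigma(s,w,a)=(1-\nu(s))V.\tag{8}$$
The left side has derivative at least $1/200$ in $a$ and maps $I_\sigma$ onto $[0,1-\nu(s)]$. Thus the solution is unique and lies in $I_\sigma$. Differentiating (8) twice gives
$$\Delta_0=6\sigma w_1-92+100V+O(\eta)\quad\text{in }C^2\text{ norm}.\tag{9}$$
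For both types, $G$ is therefore convex, has bounded $C^2$ norm, and satisfies $|G|\le200$.

*Step 3: Constraints.* Let $J(w)=400(\sqrt{1+\|w\|^2}-4)$. Let $\varrho(a)=(a+1)^2/4$ for $|a|\le1$ and $\varrho(a)=[a]_+$ otherwise. Define
$$\tilde G=J+\varrho(G-J)\ \text{ for }\|w\|\le6,\qquad\tilde G=J\ \text{ for }\|w\|>6.$$
The map $(a,b)\mapsto b+\varrho(a-b)$ is $C^1$, convex, nondecreasing in each argument, and at least $\max\{a,b\}$. Moreover, $\tilde G=G$ for $\|w\|\le3$ and $\tilde G=J$ for $\|w\|\ge5$. So $\tilde G$ is locally convex and hence convex. It is also $C^1$, with an absolute Lipschitz constant.

The constraint functions are
$$g_1(s,y)=\big(\varsigma\tilde G(s,y/\varsigma),\ s\big),\qquad g_2(x_2)=(0,x_2),\qquad g_3=0.$$
Their values and gradients are bounded uniformly in $\varsigma$. Let $\hat y=(-3\sigma\varsigma,0,0,0,0)$ for type 0 and $\hat y=\varsigma j$ for type 1. By (7) and (9), both constraints are at most $-\varsigma/5$ at $(s,y,x_2,x_3)=(\iota/2,\hat y,-1,0)$. This proves property 1.

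*Step 4: The equilibrium.* The point $\hat x=(\theta,\hat y,-\theta,\theta)$ is feasible by (7) and (9). There $\alpha=\omega$ and $\phi'(\theta)=-\beta_\iota\sin\omega$. With $\lambda=1-\theta+4\theta\sin^2\omega>0$, direct differentiation gives
$$\partial_sf_1=-\lambda+4\eta\iota\sin^2\omega,\qquad\nabla_yf_1=\hat y,\qquad\partial_{x_2}f_2=-\lambda,\qquad\partial_{x_3}f_3=0.$$
Every feasible $x$ has $s+x_2\le0$. For type 1, it also has $s\ge\theta$ by (7). Hence
$$\langle F(\hat x),x-\hat x\rangle=-\lambda(s+x_2)+4\eta\iota(s-\theta)\sin^2\omega+\langle\hat y,y-\hat y\rangle\ge-3\varsigma\|x-\hat x\|.$$
Take $x=x^*$ and use $\langle F(x^*),x^*-\hat x\rangle\le0$. Strong monotonicity gives $\|x^*-\hat x\|\le12\varsigma$. Since $\|\hat y\|\le3\varsigma$, property 2 follows.

*Step 5: The feedback.* Fix $x$ and put $w=y/\varsigma$. The angle $\alpha(x)$ is uniform modulo $2\pi$. If $\|w\|>6$, the constraint values are deterministic and property 3 follows.

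Otherwise, let $U_\sigma$ be the uniform distribution function on $I_\sigma$. By (8), given $\iota=0$, $\phi(s)$ and $\sigma$, the distribution function of $\Delta_0(s,w)$ is $(U_\sigma-\nu\Xi_\sigma)/(1-\nu)$. Given only $\phi(s)$, the distribution function of $\Delta_\iota(s,w)$ is therefore
$$\nu\Pi+\frac12\sum_{\sigma=\pm1}(U_\sigma-\nu\Xi_\sigma)=\frac12(U_1+U_{-1}).$$
So $\alpha(x)\bmod2\pi$ and $\Delta_\iota(s,w)$ are independent, and neither law depends on $\eta$. The feedback is a function of $x$ and this pair that does not involve $\eta$. This proves property 3. ∎

### B. Proof of Lemma 4

For densities $p,q$, write $\mathsf h^2=1-\int\sqrt{pq}$. The square root of the density of $Z_t$ has a derivative with squared $L^2$ norm $\pi^2/H^2$. Thus a shift by $\delta$ gives
$$\mathsf h^2\le\pi^2\delta^2/(2H^2).\tag{10}$$

A standard comparison is also needed (cf. [17, Ch. V]). Let two laws $\mathbf P,\mathbf Q$ agree on $j$ and the searcher's seed. Let $\mathsf h_t^2$ compare their conditional laws of observation $t$, given $j$, the seed and the past. If $\mathbf E_{\mathbf Q}\sum_{t\le\tau}\mathsf h_t^2\le\gamma$ for a bounded stopping time $\tau$, then the laws up to $\tau$ satisfy
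$$\mathrm{TV}(\mathbf P,\mathbf Q)\le3\gamma^{1/3}.\tag{11}$$
To see this, stop just before the running sum would exceed $\gamma^{2/3}$. By backward induction, the two stopped laws have affinity $\int\sqrt{pq}\ge1-\gamma^{2/3}$. Their total variation distance is then at most $\sqrt2\gamma^{1/3}$. By Markov's inequality, an early stop has $\mathbf Q$-probability at most $\gamma^{1/3}$. This proves (11).

Now let $\mathbf P$ be the law under (5), and suppose that a hit within $T$ rounds has probability above $1/2$. Put
$$K=\lfloor H/(2\log100)\rfloor,\qquad\rho_k=100^{-k},\qquad M=c_2H^2,$$
where $c_2$ is a small constant. For $1\le k\le K$, divide $[0,1]$ into intervals of length $\rho_k\ge e^{-H/2}$. Let $o_k$ be the midpoint of the interval containing $j$, and put
$$w_k(a)=\min\{1,\rho_k^2/|a-o_k|^2\}.$$
Let $\tau_k$ be the first time that $\sum_tw_k(a_t)$ reaches $M$, or $T$ if it does not do so by then. The sum up to $\tau_k$ is at most $M+1$.

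Let $\mathbf Q_k$ be the law under which the searcher instead observes $2\log\max\{|a_t-o_k|,\rho_k\}-Z_t$. Under $\mathbf Q_k$, given $o_k$, the point $j$ is uniform on its interval and independent of the play. Averaging over this interval gives, for every $a$,
$$\mathbf E_j\Big(\log\frac{\max\{|a-j|,e^{-H}\}}{\max\{|a-o_k|,\rho_k\}}\Big)^2\le Cw_k(a).$$
For $|a-o_k|\ge2\rho_k$, this follows from the mean value theorem. Otherwise, it follows from the local integrability of $\log^2|x|$. By (10), the comparison (11) applies up to $\tau_k$ with $\gamma=C(M+1)/H^2$.

For $\delta\le\rho_k/2$, a query within $\delta$ of $j$ has $w_k=1$. Under $\mathbf Q_k$, the expected number of such queries up to $\tau_k$ is therefore at most $2(M+1)\delta/\rho_k$. Let $B_k$ be the event that, by time $\tau_k$, there is a hit or there are at least $M/2$ queries within $\rho_{k+1}$ of $j$. Then
$$\mathbf P(B_k)\le2(M+1)e^{-H/2}+\frac{4(M+1)}{100M}+3\Big(\frac{C(M+1)}{H^2}\Big)^{1/3}\le\frac14,$$
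provided that $c_2$ is small and then $H$ is large.

With probability at least $1/4$, a hit occurs by time $T$ and $B_k$ fails. On this event $\tau_k<T$, so
$$\sum_{t\le T}w_k(a_t)\mathbf 1\{|a_t-j|>\rho_{k+1}\}\ge M/2.\tag{12}$$
On the other hand, $w_k(a)\le\min\{1,\frac94\rho_k^2/|a-j|^2\}$. Summing a geometric series gives
$$\sum_kw_k(a)\mathbf 1\{|a-j|>\rho_{k+1}\}\le4\quad\text{for every }a.$$
Taking expectations of the left side of (12) and summing over $k$ yields $4T\ge KM/8$. Hence $T>c_1H^3$ for a suitable $c_1$. ∎

### C. Proof of Lemma 5

*Step 1: Normalization.* For $z\in X$ and a positive definite $\Sigma$, put
$$v(u)=\Sigma^{-1/2}(u-z),\qquad a(u)=(1+\|v(u)\|^2)^{-1/2},\qquad b(u)=a(u)v(u).$$
Write $\mathbf E_\pi$ for integration in $u$. For $\rho>0$, consider the map
$$(z,\Sigma)\mapsto\Big(\frac{\mathbf E_\pi[au]}{\mathbf E_\pi a},\ (n+1)\mathbf E_\pi[a^2(u-z)(u-z)^\top]+\rho I\Big).$$
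It maps the compact convex set $X\times\{\rho I\preceq\Sigma\preceq(\rho+(n+1)\operatorname{diam}(X)^2)I\}$ continuously into itself. By Brouwer's theorem, it has a fixed point. There, with $M=\mathbf E_\pi[bb^\top]$,
$$\mathbf E_\pi b=0,\qquad(n+1)M+\rho\Sigma^{-1}=I.$$
Taking traces and using $a^2+\|b\|^2=1$ gives
$$\bar a:=\mathbf E_\pi a\ge\mathbf E_\pi a^2\ge1/(n+1).$$

Suppose that $\Sigma$ has a unit eigenvector $e$ with eigenvalue below $2\rho$. The one-dimensional marginals of $\pi$ have uniformly bounded densities, so
$$\mathbf E_\pi a^2\le\mathbf E_\pi\big(1+\langle e,u-z\rangle^2/(2\rho)\big)^{-1}\le C_\pi\sqrt\rho.$$
This is impossible for small $\rho$. For such a $\rho$, it follows that $M\succeq I/(2n+2)$.

*Step 2: One test.* Put $\ell(u)=M^{-1}(\bar a\,b(u)-\mathbf E_\pi[ab])$. Then
$$\|\ell\|\le4(n+1),\qquad\mathbf E_\pi[a\ell]=0,\qquad\mathbf E_\pi[b\ell^\top]=\bar aI.\tag{13}$$
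Let $\varphi$ be a fixed even density that is the square of a smooth function supported in $\mathbb B^n/(8n+8)$. Its Fisher information is finite. Draw $y\sim\varphi$ and define
$$\xi=z+\Sigma^{1/2}y,\qquad\kappa(u)=\frac{a(u)(1+\langle\ell(u),y\rangle)}{\bar a},$$
$$V_u(y)=\frac{(1+\langle\ell(u),y\rangle)(a(u)y-b(u))}{\bar a},\qquad Q(u)=-\frac{\operatorname{div}_y(\varphi V_u)}{\varphi}.$$
Then $0\le\kappa\le C$ and $\Sigma^{1/2}V_u(y)=\kappa(u)(\xi-u)$.

By (13) and $\mathbf E_\pi b=0$, one has $\mathbf E_\pi\kappa=1$ and $\mathbf E_\pi V_u(y)=0$ for every $y$. This gives property 1, which also shows that $\xi\in X$. Integration by parts in $y$ gives property 2. Finally, $|Q(u)|\le C(1+\|\nabla\log\varphi(y)\|)$ and $y$ has mean zero. Hence
$$\mathbf E\sup_u(\kappa^2+Q^2)\le C,\qquad\bar\kappa(u):=\mathbf E\kappa(u)=a(u)/\bar a\le n+1.$$

*Step 3: Mixing tests.* It remains to reduce the bound $n+1$ to $1+2\epsilon$. Let $q=n/(n+1)$, and let $J$ be the least integer with $q^J\le\epsilon$.

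Start with $\varrho_0=1$. Apply Steps 1 and 2 to the measure $\varrho_j\pi$ to obtain $(\xi_j,\kappa_j,Q_j)$ and $\bar\kappa_j$, and put
$$\varrho_{j+1}=\varrho_j\,(n+1-\bar\kappa_j)/n.$$
Each $\varrho_j\pi$ is a probability measure, and $0\le\varrho_j\le q^{-j}$. Telescoping gives the pointwise identity
$$\sum_{j<J}(1-q)q^j\varrho_j\bar\kappa_j=1-q^J\varrho_J.\tag{14}$$

Choose $j<J$ with probability $(1-q)q^j/(1-q^J)$ and output $(\xi_j,\varrho_j\kappa_j,\varrho_jQ_j)$. Properties 1 and 2 hold for each $j$, now with respect to $\pi$. By (14), $\mathbf E\kappa(u)\le1/(1-q^J)\le1+2\epsilon$. The second moment in property 3 is at most $C\sum_{j<J}q^jq^{-2j}\le C/\epsilon$. ∎

### D. Proof of Lemma 6

*Step 1: Counting.* Between two consecutive resets of the level-$k$ rounding, the underlying path is displaced by more than $\rho_k/2$ in the maximum norm. The jump of $p^k$ is at most three times this displacement. In lattice units, the increments of $p^k$ thus form an integer vector with at most $nT$ entries and $\ell_1$ norm at most
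$$M_k=3n\Phi/\rho_k\le3n\,16^{-k}T\Gamma/\epsilon.$$
For $0<\vartheta\le1/2$, the number of such vectors is at most
$$\vartheta^{-M_k}\Big(\sum_{i\in\mathbb Z}\vartheta^{|i|}\Big)^{nT}\le\vartheta^{-M_k}e^{4\vartheta nT}.$$
Take $\vartheta=16^{-k}\epsilon^3$. Since $\Gamma\log(1/\epsilon)\le\epsilon^4$, the logarithm of this count is at most $C(k+1)16^{-k}T\epsilon^3\le C8^{-k}T\epsilon^3$.

There are at most $(C\Lambda/\epsilon)^n$ starting points. Because $\log^3\Lambda\le T\Gamma$ and $4^K\le C\log^2\Lambda$, the logarithm of this number is at most $C4^{-K}T\epsilon^3$. Therefore
$$\log|\mathcal P^k|\le CT\epsilon^3(4^{-K}+8^{-k})\le CT4^k\gamma_k^2/\epsilon.\tag{15}$$

*Step 2: Regularized leader.* Write $\langle P,\bar S_t\rangle=\sum_k\langle P^k,\bar S_{k,t}\rangle$. Induction on $T$, using the optimality of each $P_t$, gives the usual inequality
$$\sum_tW_t\le\sum_k\frac{\log|\mathcal P^k|}{\gamma_k}+\sum_t\langle P_{t+1}-P_t,\bar S_t\rangle.$$
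By Pinsker's inequality, the regularizer is 1-strongly concave for the seminorm $\|P\|^2=\sum_k\|P^k\|_1^2/\gamma_k$. Hence $\|P_{t+1}-P_t\|^2\le\langle P_{t+1}-P_t,\bar S_t\rangle$. The Cauchy–Schwarz inequality then gives
$$\langle P_{t+1}-P_t,\bar S_t\rangle\le\sum_k\gamma_k\|\bar S_{k,t}\|_\infty^2.$$
By Lemmas 2 and 5, $\mathbf E\|\bar S_{k,t}\|_\infty^2\le C4^k/\epsilon$. Together with (15) and $\sum_k4^k\gamma_k\le6\epsilon^2$, this yields
$$\sum_t\mathbf E[W_t]\le\frac{CT}\epsilon\sum_k4^k\gamma_k\le CT\epsilon.\qquad∎$$

### E. Proof of Lemma 7

Condition on the past and omit the index $t$. Put $\mathcal V=\int\|u-z\|^2\pi(du)$, and let $\xi$ be the point played on heads.

*Step 1: The average score.* Property 1 of Lemma 5 and the definition of $z$ give
$$\mathbf E\sum_k\langle P^k,\bar S_k\rangle=\mathbf E\sum_k\int S_k\,d\pi=-A\,\mathbf E\chi(\xi)-\frac\mu2\mathcal V.\tag{16}$$

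*Step 2: The score of $p^*$ on heads.* Under $\pi(\cdot\mid p^k=p^{*k})$, almost every $u$ satisfies $\|u-x^*\|_\infty\le5\rho_k$. Indeed, $u$ is within $3\rho_0$ of a path generating $p$, and both that path and the GNE path are within $\rho_k$ of $p^k$.

Positive level sets of $h$ have measure zero, since each ray from $x^*$ meets such a set at most once. So, almost everywhere,
$$\nabla\psi_k=\frac{\nabla h}{1+h}\mathbf 1\{2^k-1<\psi\le2^{k+1}-1\},\qquad\|\nabla\psi_k\|\le C\Lambda e^{-2^k}.$$
For the above $u$, inequality (6) gives
$$\langle\nabla\psi_k(\xi),\xi-u\rangle-\chi_k(\xi)\ge-C\epsilon16^ke^{-2^k}\quad\text{almost surely}.$$
Multiply by $\kappa(u)$, use properties 2 and 3 of Lemma 5, and sum over $k$. The contribution of heads to $\mathbf E\sum_k\bar S_k(p^{*k})$ is thus at least $-C\epsilon$.

*Step 3: The score of $p^*$ on tails.* Only level 0 contributes, and there $\|u-x^*\|\le C\epsilon$. By Lemma 2 and strong monotonicity, the contribution is at least
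$$\langle F(z),z-x^*\rangle-\frac\mu2\|z-x^*\|^2-C\sqrt\epsilon\|z-x^*\|-C\epsilon\ \ge\ \langle F(x^*),z-x^*\rangle+\frac\mu4\|z-x^*\|^2-C\epsilon.$$

The function $\bar\kappa=\mathbf E\kappa$ integrates to one under $\pi$ and is at most $1+2\epsilon$. Thus $\int|\bar\kappa-1|\,d\pi\le4\epsilon$, and property 1 gives $\|\mathbf E\xi-z\|\le C\epsilon$. By (2),
$$\langle F(x^*),z-x^*\rangle\ge-A\,\mathbf E\chi(\xi)-C\epsilon.$$

*Step 4: Combination.* Add the two contributions and subtract (16). The terms in $\chi$ cancel, leaving
$$\mathbf E[W]\ge\frac\mu4\|z-x^*\|^2+\frac\mu2\mathcal V-C\epsilon\ge\frac\mu4\int\|u-x^*\|^2\pi(du)-C\epsilon.$$
On heads, Jensen's inequality and Lemma 5 give $\mathbf E\|\xi-x^*\|^2\le2\int\|u-x^*\|^2\pi(du)$. On tails, $\|x-x^*\|^2\le2\|z-x^*\|^2+C\epsilon$. Hence
$$\mathbf E\|x-x^*\|^2\le2\int\|u-x^*\|^2\pi(du)+C\epsilon.$$
Combining the last two displays and averaging over the past proves the lemma. ∎
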